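\documentclass[conference,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newcommand{\mcf}[1]{\mathcal{#1}}
\newcommand{\defn}{\triangleq}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{define}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\begin{document}

\title{A Kraft inequality for short lossless summaries,\\ and the sources that attain it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the summarization model of Graves, Ning and Basu, a summary discloses some of the $v$ binary events in a report, and the user conditions on what was disclosed.
We determine exactly how much a short truthful summary can convey with zero semantic loss.
If semantically distinct reports have lossless summaries of lengths $j_1,j_2,\dots$, all at most $v/2-8\sqrt{v\ln v}$, then $\sum_m\binom{v}{j_m}^{-1}\le 1$.
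Equality holds only when the reports fill a Hamming sphere and each summary lists the deviations from its center.
For $j$ in the same range, length-$j$ summaries can therefore distinguish $\binom vj$ reports and no more.

This proves the 1991 conjecture of Aharoni and Holzman on irredundant families of $k$-dimensional subcubes in the range $k\ge v/2+8\sqrt{v\ln v}$.
It also proves, in that range, the uniqueness of the extremal family conjectured by Ellis.
Meshulam's bound gave the exact value for $k\ge 0.89v$ and large $v$. The constant $1/2$ cannot be improved.
\end{abstract}

\section{Introduction}

Suppose a station has six pumps, of which the first three are scheduled to run, and that exactly two pumps are off schedule at any time.
A report and a natural summary of it are shown below.
\begin{center}
\begin{tabular}{l|c c l|c}
Report & & \hspace{30pt} & Summary & \\
\cline{1-2}\cline{4-5}
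Pump 1 & on  & & Pump 2 & off\\
Pump 2 & off & & Pump 5 & on\\
Pump 3 & on  & \multicolumn{3}{c}{}\\
Pump 4 & off & \multicolumn{3}{c}{}\\
Pump 5 & on  & \multicolumn{3}{c}{}\\
Pump 6 & off & \multicolumn{3}{c}{}
\end{tabular}
\end{center}
Anyone who knows the station can recover the report from the summary, without being told how the two lines were picked.
Call this \emph{reporting by exception}.
With $v$ events and $j$ lines it handles $\binom vj$ different reports.
But there are $2^j\binom vj$ summaries with $j$ lines, so one might hope that a more intricate source would let them carry more.

Graves, Ning and Basu~\cite{GNB} proposed a model in which the fundamental limits of summarization can be studied.
For a known source they expressed the least semantic loss as a minimum over summaries, and they gave an analogue for an unknown source with a uniform prior.
These expressions do not say how much a summary of a given length can convey.
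In data compression that question is answered by Kraft's inequality~\cite[Chapter~5]{CT}.
The argument for prefix codes does not transfer directly, because the sets of reports consistent with two different summaries may overlap almost entirely.

The zero-loss question has been studied in combinatorics under other names.
A set of coordinates that singles out one word of a code is a witness set~\cite{KLRS} or teaching set~\cite{GK}, and the corresponding subcubes form an irredundant family.
Let $N(v,j)$ be the largest number of binary words of length $v$ each having a witness set of size at most $j$.
Aharoni and Holzman conjectured in 1991 that $N(v,j)=\binom vj$ for $j<v/2$; see~\cite[Conjecture~1]{Ellis}.
Meshulam~\cite{Mesh} proved
\begin{equation}\label{eq:mesh}
N(v,j)\le \binom vj\,\frac{2^v}{\sum_{m\ge j}\binom vm}.
\end{equation}
At a fixed rate $j/v<1/2$ this is $(1+o(1))\binom vj$.
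It determines $N(v,j)$ for large $v$ at rates up to about $0.11$, but at higher rates it exceeds $\binom vj$ by an exponentially large amount.
Ellis~\cite{Ellis} derived~\eqref{eq:mesh} from Bollob\'as' inequality, proved the conjectured bound when every subcube contains one of two antipodal points, and conjectured that the extremal family is unique up to symmetry for $v>5$.
Cohen, Randriam and Z\'emor~\cite{CRZ} asked when a Hamming sphere is an optimal witness code, and when it is the only one.
Makriyannis and Meyer~\cite{MM} settled some particular parameters by semidefinite programming.
To our knowledge, $0.11$ is the largest rate up to which the exact value has been published.

We show that reporting by exception is optimal, and that nothing else is, whenever $j\le v/2-8\sqrt{v\ln v}$.
This covers every fixed rate below $1/2$ once $v$ is large, and the statement is false at rate $1/2$.
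The result follows from a Kraft inequality that allows each report its own summary length in this range.
We assume that events are binary, that summaries are truthful, and that the semantic loss is zero.
The source and the semantic weights are arbitrary.

\section{Notation}

Random variables are in upper case.
The set of events is $\mcf V=\{1,\dots,v\}$, with $v\ge2$.
A report is identified with the set of events that occurred, so the set of reports is $\mcf X\defn 2^{\mcf V}$.
The symmetric difference $x\sd x'$ is the set of events on which two reports disagree.
We write $\mcf L+e$ for $\mcf L\cup\{e\}$, and $1\{\cdot\}$ for an indicator.
Entropy $H$ is in bits.
Throughout,
$$\theta\defn 8\sqrt{v\ln v}.$$

\section{System Model and Justification}

We use the model of~\cite{GNB}, except that the length of a summary may vary.
A report $X$ is drawn from a distribution $p$ on $\mcf X$.
A summary is a pair $y=(\hat y,\tilde y)$, where $\hat y\subseteq\mcf V$ is the set of events mentioned and $\tilde y\subseteq\hat y$ is the set of those said to have occurred.
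Its length is $|\hat y|$, and the reports consistent with it form the subcube
$$\mcf X(y)\defn\{x\in\mcf X: x\cap\hat y=\tilde y\}.$$
A summarizer is a conditional distribution $s_x(y)$.
All summarizers here are \emph{truthful}: $s_x(y)>0$ only if $x\in\mcf X(y)$.

The user knows $p$ but not $s$, and interprets $y$ as the distribution $i_y$ obtained by conditioning $p$ on $\mcf X(y)$.
The semantic weight $u(x,\mcf W)\ge0$ is the importance of conveying that the report $x$ lies in $\mcf W\subseteq\mcf X$. It is zero when $x\notin\mcf W$.
As shown in~\cite{GNB}, the semantic loss equals
\begin{equation}\label{eq:loss}
\ell(X;Y|u)=\sum_{x,y}p(x)s_x(y)\sum_{\mcf W\subseteq\mcf X}u(x,\mcf W)\bigl(1-i_y(\mcf W)\bigr).
\end{equation}
A summarizer with access to an independent report history has the same loss as its average over that history, so our bounds apply to it as well.

\begin{define}
A summarizer is \emph{lossless} if $\ell(X;Y|u)=0$.
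A set $\mcf A$ of reports of positive probability is \emph{semantically distinct} if, for every ordered pair of different $x,x'\in\mcf A$, there is a set $\mcf W$ with $u(x,\mcf W)>0$ and $x'\notin\mcf W$.
\end{define}

The main example comes from a function $\mu$ that assigns a \emph{meaning} to each report.
Its weights $u_\mu(x,\mcf W)$ are $1$ for $\mcf W=\mu^{-1}(\mu(x))$ and $0$ otherwise.
Reports of positive probability are then semantically distinct exactly when their meanings differ.

\subsection{Summary codes}

The following object plays the part that a prefix code plays in compression.

\begin{define}
A \emph{summary code} is a nonempty set $\mcf A\subseteq\mcf X$ together with a set $\mcf S_x\subseteq\mcf V$ for each $x\in\mcf A$, such that
\begin{equation}\label{eq:code}
(x\sd x')\cap\mcf S_x\neq\emptyset\qquad\text{for all different }x,x'\in\mcf A.
\end{equation}
The \emph{length} of $x$ is $j_x\defn|\mcf S_x|$, its \emph{baseline} is $o_x\defn x\sd\mcf S_x$, and its \emph{type} is the pair $(o_x,j_x)$.
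The \emph{Kraft sum} of $\mcf B\subseteq\mcf A$ is
$$w(\mcf B)\defn\sum_{x\in\mcf B}w(x),\qquad w(x)\defn\binom v{j_x}^{-1}.$$
\end{define}

Any one summary can be read as a list of exceptions to some report, and the baseline is that report.
Different members of a code may have unrelated baselines.
We write $\mcf A_\tau$ for the members of type $\tau$.
A member is determined by its type and the set $\mcf S_x$, so $w(\mcf A_\tau)\le1$.

\begin{define}
The \emph{exception code} of type $(o,j)$ consists of all reports $x$ with $|x\sd o|=j$, together with the sets $\mcf S_x=x\sd o$.
\end{define}

An exception code is a summary code with Kraft sum $1$.

\section{Results}

We first reduce lossless summarization to summary codes, and then bound the Kraft sum of a code.

\begin{lemma}\label{lem:reduce}
Let $s$ be lossless for $p$ and $u$, and let $\mcf A\ne\emptyset$ be semantically distinct.
For each $x\in\mcf A$ choose any $y$ with $s_x(y)>0$ and put $\mcf S_x=\hat y$.
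The result is a summary code.
Conversely, if $p$ is supported on a summary code, then disclosing the events in $\mcf S_x$ for each report $x$ is lossless for every $u$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:reduce}.

\begin{theorem}[Kraft inequality for summaries]\label{thm:main}
Let $\mcf A$ be a summary code with $j_x\le v/2-\theta$ for every $x\in\mcf A$. Then
$$\sum_{x\in\mcf A}\binom v{j_x}^{-1}\le 1,$$
with equality if and only if $\mcf A$ is an exception code.
More precisely, with $\kappa\defn1-\max_\tau w(\mcf A_\tau)$,
\begin{equation}\label{eq:main}
w(\mcf A)\le 1-\frac{\kappa}{5v^4}.
\end{equation}
\end{theorem}
\noindent The proof is in Appendix~\ref{app:main}.

When all baselines are $\emptyset$, a summary code is an antichain, and the first inequality is the LYM inequality~\cite{Lubell}.
The theorem says that for short summaries nothing is gained by mixing baselines.
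By~\eqref{eq:main}, such a code with Kraft sum at least $1-\varepsilon$ contains all but a fraction $5v^4\varepsilon$ of some exception code.

The first consequence is the exact limit for a fixed length.
A family of subcubes is \emph{irredundant} if none lies in the union of the others.

\begin{cor}\label{cor:count}
Let $j$ be an integer with $0\le j\le v/2-\theta$.
\begin{enumerate}
\item $N(v,j)=\binom vj$. The only summary codes of this size with all lengths at most $j$ are the exception codes of length $j$.
\item If $p$ and $u$ admit a lossless summarizer with all lengths at most $j$, then every semantically distinct set has at most $\binom vj$ members.
\item With $k=v-j$, an irredundant family of $k$-dimensional subcubes of $\{0,1\}^v$ has at most $\binom vk$ members. Equality holds only for the family of all $k$-dimensional subcubes through one point.
\end{enumerate}
\end{cor}

The second consequence is a source coding converse with no error term.

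\begin{cor}\label{cor:entropy}
Suppose a summarizer is lossless for $p$ and $u_\mu$, and that its length $J=|\hat Y|$ is always at most $v/2-\theta$. Then
$$H(\mu(X))\le\E\log_2\binom vJ.$$
If $\mu(X)$ is not constant, equality holds if and only if $X$ is uniform on an exception code, $\mu$ is one-to-one on that code, and the summarizer discloses the code's sets $\mcf S_x$.
\end{cor}
\noindent Both corollaries are proved in Appendix~\ref{app:cor}.

The rate $1/2$ is the true boundary: $N(v,j)>\binom vj$ whenever $v\ge4$ and $v/2\le j\le v$.
For $v=2j$, Ellis~\cite[Section~3]{Ellis} constructed a code of size $\binom{2j}j+\binom{2j-3}{j-1}$.
For $v=2j-1$, two exception codes with complementary baselines together form a code of size $2\binom vj$, as also noted in~\cite{Ellis}.
For larger $j$, an exception code of length $\lfloor v/2\rfloor$ already has more than $\binom vj$ members.

The factor $5v^4$ in~\eqref{eq:main} cannot be replaced by a constant.
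Take all $x$ with $|x\setminus\{1\}|=j-1$, and let $\mcf S_x=x\cup\{1\}$.
This code has two types, each with Kraft sum $j/v$.
For $j=\lfloor v/2-\theta\rfloor$ we get $\kappa>1/2$ although $w(\mcf A)\to1$.

The proof of Theorem~\ref{thm:main} starts from Ellis' proof of~\eqref{eq:mesh}, which applies Bollob\'as' inequality at every $z\in\mcf X$ and averages.
That average is not tight, because an exception code of type $(o,j)$ contributes nothing at reports closer than $j$ to $o$, and other members might try to use the vacant ball.
We show that mixing types creates slack in Bollob\'as' inequality, so a large code has a dominant type.
If a fraction $\kappa$ of that type is missing, slack of order $\kappa/v^4$ appears outside the ball.
A second use of Bollob\'as' inequality shows that the vacant ball can repay only $O(\kappa/v^5)$.
Both quantities are proportional to $\kappa$, which is why the conclusion is exact.

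\section{Conclusion}

For lengths up to $v/2-8\sqrt{v\ln v}$, a lossless summary of length $j$ conveys at most $\log_2\binom vj$ bits of meaning, and only reporting by exception attains this.
A decoder that treated summaries as arbitrary codewords would have $2^j\binom vj$ of them available, which is $j$ bits more.

Our results make no claim for $v/2-\theta<j<v/2$, so they do not decide the Aharoni--Holzman conjecture over its whole range.
The constants have not been optimized, and the hypothesis of Theorem~\ref{thm:main} can only be met when $v>1000$.
We have also not treated positive loss or events with more than two outcomes.

\appendices

\section{Lemmas}

A \emph{Bollob\'as system} is a finite indexed family of pairs $(\mcf D_x,\mcf S_x)$ of subsets of $\mcf V$ such that $\mcf D_{x'}\cap\mcf S_x=\emptyset$ if and only if $x=x'$.
For such a system put
$$b_x\defn\binom{|\mcf D_x|+|\mcf S_x|}{|\mcf S_x|}^{-1},\qquad \delta\defn1-\sum_xb_x .$$

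\begin{lemma}[Bollob\'as~\cite{Boll}]\label{lem:boll}
Every Bollob\'as system has $\delta\ge0$.
\end{lemma}

\begin{IEEEproof}
We give the permutation proof~\cite{Lubell,Katona}, since the next lemma builds on it.
Say that $\mcf L\subseteq\mcf V$ \emph{separates} $x$ if $\mcf D_x\subseteq\mcf L$ and $\mcf L\cap\mcf S_x=\emptyset$.
If $\mcf L$ separates $x$, $\mcf L'$ separates $x'$ and $\mcf L'\subseteq\mcf L$, then $\mcf D_{x'}\cap\mcf S_x=\emptyset$. Hence
\begin{equation}\label{eq:nested}
\text{two nested sets cannot separate different indices.}
\end{equation}
An ordering of $\mcf V$ is \emph{claimed} by $x$ if one of its prefixes separates $x$, that is, if all of $\mcf D_x$ precedes all of $\mcf S_x$.
By~\eqref{eq:nested} an ordering has at most one claimant.
A uniform ordering is claimed by $x$ with probability $b_x$, so $\delta$ is the probability that it is unclaimed.
\end{IEEEproof}

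It is classical that $\delta=0$ forces all pairs to have the same union and the same sizes.
We need a quantitative form of this fact.
The next two proofs use the standard method of canonical paths; see~\cite{DS}.

\begin{lemma}\label{lem:rigid}
In a Bollob\'as system, put two indices in the same class if they have the same union $\mcf U_x\defn\mcf D_x\cup\mcf S_x$ and the same size $|\mcf S_x|$.
Let $\beta_\tau$ be the sum of $b_x$ over the class $\tau$. Then
$$\sum_\tau\beta_\tau(1-\beta_\tau)\le v^3\delta.$$
\end{lemma}

\begin{IEEEproof}
Call an ordering \emph{safe} if every ordering obtained from it by moving one element to the front or to the back is claimed.
These orderings include the original one.
There are at most $2v$ such moves, and each is a fixed permutation of the positions.
A uniform ordering is therefore unsafe with probability at most $2v\delta$.

We first show that two safe orderings which differ by an adjacent transposition have claimants in the same class.
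Write them as
$$\pi=(\mcf L,c,d,\mcf R),\qquad\pi'=(\mcf L,d,c,\mcf R),$$
with claimants $x$ and $x'$. We may assume $x\ne x'$.
No common prefix of $\pi$ and $\pi'$ separates $x$, because $x$ does not claim $\pi'$.
So $\mcf L+c$ separates $x$, while $\mcf L$ and $\mcf L+c+d$ do not.
It follows that $c\in\mcf D_x$ and $d\in\mcf S_x$.
Likewise $\mcf L+d$ separates $x'$, with $d\in\mcf D_{x'}$ and $c\in\mcf S_{x'}$.

Suppose there is an element $e\in\mcf U_{x'}\setminus\mcf U_x$. Then $e\notin\{c,d\}$.
In $\pi'$, move $e$ to the back if $e\in\mcf L$, and to the front if $e\in\mcf R$.
This gives an ordering $(\mcf L^*,d,c,\mcf R^*)$ with $\mcf L^*=\mcf L\sd\{e\}$.
It has a claimant $x''$, since $\pi'$ is safe, and $x''\ne x$, since $d$ precedes $c$.

Because $e\notin\mcf U_x$, the set $\mcf L^*+c$ separates $x$.
Every prefix of the new ordering other than $\mcf L^*+d$ is nested with $\mcf L^*+c$.
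By~\eqref{eq:nested}, the prefix that separates $x''$ must be $\mcf L^*+d$.
This set is nested with $\mcf L+d$, so~\eqref{eq:nested} gives $x''=x'$.
But $\mcf L+d$ and $\mcf L^*+d$ differ in the element $e\in\mcf U_{x'}$, so they cannot both separate $x'$.

This contradiction shows $\mcf U_{x'}\subseteq\mcf U_x$, and by symmetry the two unions are equal.
The sets $\mcf S_x=\mcf U_x\setminus(\mcf L+c)$ and $\mcf S_{x'}=\mcf U_x\setminus(\mcf L+d)$ then have the same size, so $x$ and $x'$ are in the same class.

Now let $\Pi$ be a uniform ordering, and obtain $\Pi'$ from it by an independent uniform permutation $G$ of the positions.
Then $\Pi$ and $\Pi'$ are independent and uniform.
Write $G$, in a way that depends only on $G$, as a product of at most $\binom v2$ adjacent transpositions.
This gives a path from $\Pi$ to $\Pi'$ on which, conditionally on $G$, every ordering is uniform.
The path contains an unsafe ordering with probability at most $\bigl(\binom v2+1\bigr)2v\delta\le v^3\delta$.
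If it contains none, then $\Pi$ and $\Pi'$ have claimants in the same class.
Thus $\sum_\tau\beta_\tau^2\ge1-v^3\delta$, and the lemma follows because $\sum_\tau\beta_\tau\le1$.
\end{IEEEproof}

\begin{lemma}\label{lem:gap}
Let $0\le j<m\le v$, and let $\mcf F$ consist of a fraction $\alpha$ of the $j$-subsets of $\mcf V$.
For $|\mcf U|\ge j$, let $\beta(\mcf U)$ be the fraction of the $j$-subsets of $\mcf U$ that lie in $\mcf F$.
If $U$ is a uniform $m$-subset of $\mcf V$, then $\E\beta(U)=\alpha$ and
$$\E\bigl[\beta(U)(1-\beta(U))\bigr]\ge\frac{\alpha(1-\alpha)}{j+1}.$$
\end{lemma}

\begin{IEEEproof}
The mean is $\alpha$ by symmetry, and the case $j=0$ is trivial.
The value $\beta(\mcf U)$ is the average of $\beta$ over the $(j+1)$-subsets of $\mcf U$.
By concavity of $t(1-t)$ it suffices to treat $m=j+1$.

Call two $j$-sets neighbors if they share $j-1$ elements.
Let $q$ be the probability that a uniform ordered pair of neighbors has its first set in $\mcf F$ and its second outside $\mcf F$.
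Two independent uniform $j$-subsets of $U$ differ with probability $j/(j+1)$, and in that case they form a uniform pair of neighbors.
So the expectation in the lemma equals $qj/(j+1)$.

Join two independent uniform $j$-subsets of $\mcf V$ by a uniformly chosen shortest path of neighbors.
It has at most $j$ steps.
Given its length, each step is a uniform ordered pair of neighbors, because the law of the path is invariant under permutations of $\mcf V$.
With probability $\alpha(1-\alpha)$ the path starts in $\mcf F$ and ends outside it.
Hence $\alpha(1-\alpha)\le jq$.
\end{IEEEproof}

\begin{lemma}[Hoeffding~\cite{Hoef}]\label{lem:hoef}
Let $T$ be the sum of $n$ uniform draws, with or without replacement, from a finite list of numbers that lie in an interval of length $c$. For every real $\lambda$,
$$\E\, e^{\lambda(T-\E T)}\le e^{\lambda^2nc^2/8}.$$
\end{lemma}

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

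\begin{IEEEproof}
Every term of~\eqref{eq:loss} is nonnegative.
For a lossless summarizer, therefore, $i_y(\mcf W)=1$ whenever $p(x)s_x(y)u(x,\mcf W)>0$.
Let $x,x'\in\mcf A$ be different, let $y$ be the summary chosen for $x$, and take $\mcf W$ with $u(x,\mcf W)>0$ and $x'\notin\mcf W$.
Then $i_y(x')=0$.
As $p(x')>0$, this means $x'\notin\mcf X(y)$, while $x\in\mcf X(y)$ by truthfulness.
That is~\eqref{eq:code}.

Conversely, if $p$ is supported on a summary code, the interpretation of the summary of $x$ is the point mass at $x$.
Since $u(x,\mcf W)=0$ unless $x\in\mcf W$, every term of~\eqref{eq:loss} vanishes.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{IEEEproof}
It suffices to prove~\eqref{eq:main}.
Indeed, $w(\mcf A)=1$ then forces $\kappa=0$, so $\mcf A$ contains an exception code, and that code already accounts for the whole Kraft sum.

The hypothesis implies $\theta\le v/2$, that is, $v\ge256\ln v$.
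Since $v\ge2$, it follows that $v>1000$ and $\theta>100$.
In particular $j_x+1\le v/2$ for every $x\in\mcf A$.
Let $Z$ be uniform on $\mcf X$, and let $M$ be binomial with parameters $v$ and $1/2$.
Lemma~\ref{lem:hoef} and Markov's inequality give
\begin{equation}\label{eq:tail}
\Pr(M\le v/2-\theta)\le e^{-2\theta^2/v}=v^{-128}.
\end{equation}

\medskip\noindent\emph{Step 1: a Bollob\'as system at each report.}
This step follows~\cite[proof of Theorem~4]{Ellis}.
For $z\in\mcf X$, let $\mcf A(z)$ be the set of $x\in\mcf A$ that agree with $z$ on $\mcf S_x$.
For $x,x'\in\mcf A(z)$ we have $(x'\sd z)\cap\mcf S_x=(x'\sd x)\cap\mcf S_x$.
By~\eqref{eq:code}, the pairs $(x\sd z,\mcf S_x)$ with $x\in\mcf A(z)$ form a Bollob\'as system.
Put
$$b_x(z)\defn 1\{x\in\mcf A(z)\}\binom{|x\sd z|+j_x}{j_x}^{-1},\qquad
\beta_\tau(z)\defn\sum_{x\in\mcf A_\tau}b_x(z),\qquad
\delta(z)\defn1-\sum_{x\in\mcf A}b_x(z).$$

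On the event $M\ge j_x$, let $Z_x$ be obtained from $x$ by flipping a uniformly chosen set of $M-j_x$ events outside $\mcf S_x$.
The identity $\binom v{j}\binom{v-j}{m-j}=\binom vm\binom mj$ shows that, for every function $g$ on $\mcf X$,
\begin{equation}\label{eq:average}
\E\bigl[b_x(Z)g(Z)\bigr]=w(x)\,\E\bigl[1\{M\ge j_x\}\,g(Z_x)\bigr].
\end{equation}
Taking $g=1$ and using~\eqref{eq:tail},
\begin{equation}\label{eq:slack}
\E\,\delta(Z)\le1-(1-v^{-5})\,w(\mcf A).
\end{equation}

\medskip\noindent\emph{Step 2: a large code has a dominant type.}
For $x\in\mcf A(z)$ the union of $x\sd z$ and $\mcf S_x$ is $z\sd o_x$.
The classes of Lemma~\ref{lem:rigid} are therefore given by the types, and
\begin{equation}\label{eq:rigid}
\sum_\tau\beta_\tau(z)\bigl(1-\beta_\tau(z)\bigr)\le v^3\delta(z)\qquad\text{for all }z\in\mcf X.
\end{equation}

Let $\tau=(o,j)$ be a type that occurs, and put $\alpha_\tau\defn w(\mcf A_\tau)$.
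A member $x\in\mcf A_\tau$ lies in $\mcf A(z)$ exactly when $\mcf S_x\subseteq z\sd o$, and then $b_x(z)=\binom{|z\sd o|}{j}^{-1}$.
So for $|z\sd o|\ge j$, the number $\beta_\tau(z)$ is the fraction of the $j$-subsets of $z\sd o$ that lie in $\{\mcf S_x:x\in\mcf A_\tau\}$.
By Lemma~\ref{lem:gap} and $j+1\le v/2$, for every $m$ with $j<m\le v$,
\begin{equation}\label{eq:level}
\E\bigl[\beta_\tau(Z)\bigm||Z\sd o|=m\bigr]=\alpha_\tau,\qquad
\E\bigl[\beta_\tau(Z)(1-\beta_\tau(Z))\bigm||Z\sd o|=m\bigr]\ge\frac{2\alpha_\tau(1-\alpha_\tau)}v .
\end{equation}
We have $\Pr(|Z\sd o|>j)\ge1/2$.
Combining~\eqref{eq:slack}, \eqref{eq:rigid} and~\eqref{eq:level} gives
$$\kappa\,w(\mcf A)\le\sum_\tau\alpha_\tau(1-\alpha_\tau)\le v^4\,\E\,\delta(Z)\le v^4\bigl(1-w(\mcf A)\bigr)+\frac{w(\mcf A)}v .$$
If $\kappa>1/2$, this yields $w(\mcf A)\le4v^4(1-w(\mcf A))$.
Hence $w(\mcf A)\le1-1/(4v^4+1)$, and~\eqref{eq:main} holds.

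From now on assume $\kappa\le1/2$, and fix a type $\tau=(o,j)$ with $\alpha_\tau=1-\kappa$.
Replacing every $x$ by $x\sd o$, with the same set $\mcf S_x$, we may assume $o=\emptyset$.
Put $\mcf B\defn\mcf A\setminus\mcf A_\tau$.
Since $w(\mcf A)=1-\kappa+w(\mcf B)$, it remains to prove
\begin{equation}\label{eq:goal}
w(\mcf B)\le\kappa\Bigl(1-\frac1{5v^4}\Bigr).
\end{equation}

\medskip\noindent\emph{Step 3: the room left outside the ball.}
By~\eqref{eq:rigid},
$$\sum_{x\in\mcf B}b_x(z)=1-\beta_\tau(z)-\delta(z)\le1-\beta_\tau(z)-v^{-3}\beta_\tau(z)\bigl(1-\beta_\tau(z)\bigr).$$
By~\eqref{eq:level}, on each level $|z|=m>j$ the right side has mean at most $\kappa-2\kappa(1-\kappa)v^{-4}\le\kappa(1-v^{-4})$.
Applying~\eqref{eq:average} with $g(z)=1\{|z|>j\}$, we obtain
\begin{equation}\label{eq:room}
\sum_{x\in\mcf B}w(x)\Pr\bigl(M\ge j_x,\ |Z_x|>j\bigr)\le\kappa(1-v^{-4}).
\end{equation}

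We now split $\mcf B$ according to the typical size of $Z_x$. For $x\in\mcf A$ let
$$k_x\defn v-j_x,\qquad a_x\defn|x\cap\mcf S_x|,\qquad f_x\defn|\mcf V\setminus(x\cup\mcf S_x)|,\qquad\phi_x\defn\frac{j_xf_x}{k_x}-a_x .$$
Note that $|x|=a_x+k_x-f_x$.
Let $\mcf B_1$ consist of the $x\in\mcf B$ with $\phi_x\le\theta/2$, and let $\mcf B_2\defn\mcf B\setminus\mcf B_1$.

\medskip\noindent\emph{Step 4: members of $\mcf B_1$ put almost all their weight outside the ball.}
Fix $x\in\mcf B_1$.
Of the $k_x$ events outside $\mcf S_x$, there are $f_x$ whose flip raises the size of the report by one, and the others lower it by one.
Put $\rho\defn2f_x/k_x-1\in[-1,1]$.
On the event $M\ge j_x$,
$$\E\bigl[\,|Z_x|\bigm|M\bigr]=|x|+\rho(M-j_x)=\frac v2-\phi_x+\rho\Bigl(M-\frac v2\Bigr).$$
Apply Lemma~\ref{lem:hoef} first to the at most $v$ flips, conditionally on $M$, and then to $M$ itself. For $\lambda>0$ this gives
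$$\E\Bigl[1\{M\ge j_x\}\,e^{-\lambda(|Z_x|-v/2+\phi_x)}\Bigr]\le e^{\lambda^2v/2}\,e^{\lambda^2v/8}=e^{5\lambda^2v/8}.$$
If $|Z_x|\le j$, then $|Z_x|-v/2+\phi_x\le-\theta/2$.
Markov's inequality with $\lambda=2\theta/(5v)$ yields
$$\Pr\bigl(M\ge j_x,\ |Z_x|\le j\bigr)\le e^{-\theta^2/(10v)}=v^{-6.4}.$$
Together with~\eqref{eq:tail}, this shows that the probability in~\eqref{eq:room} is at least $1-v^{-5}$. Therefore
\begin{equation}\label{eq:high}
w(\mcf B_1)\le\kappa\,\frac{1-v^{-4}}{1-v^{-5}}\le\kappa\bigl(1-v^{-4}+v^{-5}\bigr).
\end{equation}

\medskip\noindent\emph{Step 5: the Kraft sum of $\mcf B_2$ is negligible compared with $\kappa$.}
We use a second Bollob\'as system.
For codes of one length it appears in~\cite[proof of Theorem~7]{Ellis}, at the level $k_x$. Here it is applied at a lower level.

Fix $z$, and consider the $x\in\mcf A(z)$ with $x\subseteq z$.
For two such members $x$ and $x'$, we have $z\setminus x'=x'\sd z$ and $z\cap\mcf S_x=x\cap\mcf S_x$, so
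$$(z\setminus x')\cap(x\cap\mcf S_x)=(x'\sd z)\cap\mcf S_x .$$
By Step 1, the pairs $(z\setminus x,\,x\cap\mcf S_x)$ form a Bollob\'as system.

Average Lemma~\ref{lem:boll} for these systems over all $z$ of size $m$.
A member $x$ with $|x|\le m$ occurs for $\binom{f_x}{m-|x|}$ choices of $z$. Hence
$$\sum_{x\in\mcf A:\,|x|\le m}c_m(x)\le1,\qquad\text{where}\quad
c_m(x)\defn\binom{f_x}{m-|x|}\binom{m-|x|+a_x}{a_x}^{-1}\binom vm^{-1}.$$
If $x\in\mcf A_\tau$, then $|x|=a_x=j$ and $f_x=v-j$, so $c_m(x)=w(x)$ for all $j\le m\le v$.
Subtracting these terms,
\begin{equation}\label{eq:up}
\sum_{x\in\mcf B:\,|x|\le m}c_m(x)\le\kappa\qquad(j\le m\le v).
\end{equation}

Put $h\defn\lfloor\theta/4\rfloor$.
Let $x\in\mcf B_2$ and $m=k_x-h$, so that $m\ge v/2\ge j$.
Since $j_x\le k_x$, we have $m-|x|=f_x-a_x-h\ge\phi_x-h>0$.
Expanding the binomial coefficients,
$$\frac{c_m(x)}{w(x)}
=\frac{\binom{f_x}{a_x+h}}{\binom{f_x-h}{a_x}}\cdot\frac{\binom v{j_x}}{\binom v{j_x+h}}
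=\prod_{l=0}^{h-1}\frac{f_x-l}{a_x+h-l}\cdot\frac{j_x+l+1}{k_x-l}
\ge\prod_{l=0}^{h-1}\frac{(f_x-l)\,j_x/k_x}{a_x+h-l}
\ge\prod_{l=0}^{h-1}\frac{a_x+\phi_x-l}{a_x+h-l}.$$
In each factor of the last product the numerator exceeds the denominator by $\phi_x-h\ge\theta/4$.
The denominator is at most $a_x+\phi_x=j_xf_x/k_x\le v/2$.
Each factor is therefore at least $1+\theta/(2v)$.

Now $\theta/(2v)\le1/4$, and $\ln(1+t)\ge7t/8$ for $0\le t\le1/4$.
Also $h\ge0.24\,\theta$, because $\theta>100$.
It follows that
$$c_m(x)\ge e^{\theta^2/(10v)}\,w(x)=v^{6.4}\,w(x).$$
The level $m$ depends on $x$ only through $j_x$.
By~\eqref{eq:up}, the members of $\mcf B_2$ of any one length have Kraft sum at most $\kappa v^{-6.4}$.
There are fewer than $v$ lengths, so
\begin{equation}\label{eq:low}
w(\mcf B_2)\le\kappa v^{-5}.
\end{equation}

Adding~\eqref{eq:high} and~\eqref{eq:low} gives $w(\mcf B)\le\kappa(1-v^{-4}+2v^{-5})$, which implies~\eqref{eq:goal}.
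\end{IEEEproof}

\section{Proofs of Corollaries~\ref{cor:count} and~\ref{cor:entropy}}\label{app:cor}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:count}]
The number $N(v,j)$ is the largest size of a summary code with all lengths at most $j$.
The coefficient $\binom vm$ is strictly increasing for $m\le v/2$, so such a code satisfies
$$|\mcf A|\binom vj^{-1}\le w(\mcf A)\le1 .$$
By Theorem~\ref{thm:main}, both inequalities are tight exactly for the exception codes of length $j$.
This proves the first statement, and the second follows from Lemma~\ref{lem:reduce}.

For the third, choose in each subcube a point $x$ that lies in no other subcube, and let $\mcf S_x$ be the set of $j$ coordinates fixed by that subcube.
This is a summary code, so it has at most $\binom vj=\binom vk$ members.
In the case of equality it is an exception code, with some baseline $o$.
The subcubes are then $\{z:\mcf S\subseteq z\sd o\}$ for all $j$-sets $\mcf S$.
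These are the $k$-dimensional subcubes through the point $\mcf V\setminus o$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:entropy}]
Let $q$ be the distribution of $\mu(X)$.
For each meaning $t$ with $q(t)>0$, choose a pair $(x_t,y_t)$ of positive probability with $\mu(x_t)=t$ and with $y_t$ as short as possible.
By Lemma~\ref{lem:reduce} these pairs form a summary code $\mcf A$.
The log-sum inequality and Theorem~\ref{thm:main} give
$$\E\log_2\binom vJ-H(\mu(X))\ \ge\ \sum_tq(t)\log_2\frac{q(t)}{w(x_t)}\ \ge\ -\log_2w(\mcf A)\ \ge\ 0 .$$

Suppose equality holds and there are at least two meanings.
Then $\mcf A$ is an exception code, and $q(t)=w(x_t)$ for every $t$.
Moreover, every pair $(x,y)$ of positive probability is a shortest pair for its meaning, so it could have been chosen instead.
Exchanging it for the chosen pair gives an exception code again.
The type is unchanged, because the pair chosen for another meaning is still present.
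So every pair of positive probability belongs to $\mcf A$, and the stated conditions follow.
Conversely, under those conditions both sides equal $\log_2\binom vj$, where $j$ is the length of the exception code.
\end{IEEEproof}

\end{document}
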